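# The detection boundary for epidemic changes in general causal time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a temporary parameter change in an affine causal process must last to be detectable. With $r>2$ moments, and Lipschitz coefficients whose tail sums are $O(A(\cdot))$, the critical duration for a change of fixed size is $\log n+n^{1/r}A(n)$. We construct a test that attains this order up to an arbitrarily slowly growing factor, and we prove a matching lower bound. Shrinking changes are also treated. Under the null hypothesis, the statistic has the Brownian bridge limit found by Diop and Kengne, with no condition on the rate of decay of the coefficients.

## 1 Introduction

Let $(\xi_t)_{t\in\mathbb Z}$ be iid with mean 0 and variance 1, and let $\Theta\subset\mathbb R^d$ be compact. We work with the affine causal models of Bardet and Wintenberger (2009), which include AR($\infty$), ARCH($\infty$), TARCH($\infty$) and ARMA-GARCH processes.

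**Class $\mathcal{AC}_{\mathcal T}(M_\theta,f_\theta)$.** It consists of the processes such that
$$X_t=M_\theta(X_{t-1},X_{t-2},\dots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\dots),\qquad t\in\mathcal T. \tag{1.1}$$

On observing $X_1,\dots,X_n$, we wish to decide between two hypotheses.

- **H$_0$:** $X$ is the stationary solution of (1.1) for some $\theta_0\in\Theta$.
- **H$_1$:** $X$ is the stationary solution for $\theta_1$ up to time $t_1$. It follows (1.1) with $\theta_2\ne\theta_1$ for $t_1<t\le t_2$, and with $\theta_1$ afterwards.

The duration of the epidemic is $\ell=t_2-t_1$, and the change is $\delta=\theta_2-\theta_1$.

Diop and Kengne (2021), building on Kengne (2012), introduced a statistic $\widehat Q_n$ that compares quasi-maximum likelihood estimators on subsamples. They obtained its null limit under four moments and Lipschitz coefficients $O(k^{-\gamma})$ with $\gamma>3/2$. They proved consistency when $\delta$ is fixed and $\ell$ is proportional to $n$. The exponent $3/2$ comes from replacing the unobserved past by zeros; see Robinson and Zaffaroni (2006) and Bardet *et al.* (2012).

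Short epidemics have mostly been studied for changes in a mean. Račkauskas and Suquet (2004) used Hölder weights. In Gaussian noise, the critical order of $\ell|\delta|$ is $\sqrt{\ell\log(en/\ell)}$; see Dümbgen and Spokoiny (2001), Chan and Walther (2013) and, for correlated noise, Enikeeva *et al.* (2020). Köhne and Mies (2025) extend scanning at this order to nonlinear noise with sub-Gaussian tails and a rate of dependence. Under polynomial moments, Dette *et al.* (2018) scan intervals of polynomial length. We know of no such boundary for the parameter of the class (1.1).

We show that, for this class, the critical order of $\ell\|\delta\|$ has a second term:
$$\sqrt{\ell\log(en/\ell)}+n^{1/r}A(n). \tag{1.2}$$
Here $r$ is the moment order, and $A(n)$ bounds the sum of the Lipschitz coefficients beyond lag $n$. The second term arises because a large shock before time 1 can reappear in the sample as an exact copy of an epidemic.

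Theorem 3.1 gives the null limit of Diop and Kengne for a new statistic, assuming only summable coefficients. Theorems 3.2 and 3.3 establish (1.2) for additive models, and for changes of fixed size without additivity. Under the moment and decay conditions of Diop and Kengne, the duration needed for consistency falls from order $n$ to essentially $\log n$.

The assumptions and the estimator are in Section 2, and the test and the results in Section 3. Section 4 gives examples and Section 5 the proofs.

## 2 Assumptions and estimator

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm and $\partial$ for differentiation in $\theta$. The letters $T,J$ denote intervals of integers, and $|T|$ is the cardinality. We take $M_\theta>0$, put $h_\theta=M_\theta^2$, and assume $\mathbb E|\xi_0|^r<\infty$. As in Bardet *et al.* (2012), there are two cases.

- *General case.* Here $r>2$. Put $U_t=X_t$, $\eta_t=\xi_t$, $c_\theta=M_\theta$ and $p=r$.
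- *ARCH case.* Here $r\ge4$, $f_\theta\equiv0$, and $h_\theta$ is a function of the squared observations. Put $U_t=X_t^2$, $\eta_t=\xi_t^2$, $c_\theta=h_\theta$ and $p=r/2$.

We view $f_\theta,M_\theta,h_\theta,c_\theta$ as functions of the past $\mathbf U_t=(U_{t-1},U_{t-2},\dots)$. In both cases $p\geq2$ and
$$U_t=f_\theta(\mathbf U_t)+c_\theta(\mathbf U_t)\eta_t .$$
Fix a nonzero summable sequence $\alpha_k\ge0$ and put $|u|_\alpha=\sum_{k\ge1}\alpha_k|u_k|$.

**Assumption A$_i$.** For $\Psi=f$ and $\Psi=c$, the map $\theta\mapsto\Psi_\theta(u)$ is of class $C^i$, $\sup_\Theta\|\partial^i\Psi_\theta(0)\|<\infty$, and
$$\sup_{\theta\in\Theta}\|\partial^i\Psi_\theta(u)-\partial^i\Psi_\theta(u')\|\le|u-u'|_\alpha .$$

With $\mathrm{Lip}_k$ the Lipschitz constant in the $k$-th coordinate, let
$$\Theta(r)=\Big\{\theta\in\Theta:\ \sum_k\big(\mathrm{Lip}_k(f_\theta)+\|\eta_0\|_p\,\mathrm{Lip}_k(c_\theta)\big)<1\Big\}.$$
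For $\theta\in\Theta(r)$, equation (1.1) has a stationary solution in $L^r$ which is a function of $(\xi_t,\xi_{t-1},\dots)$ (Doukhan and Wintenberger, 2008; Bardet and Wintenberger, 2009). In Id and Var below, functions are evaluated at the past of this solution for the parameter $\theta_*$.

**Assumption D.** $\inf_{\theta,u}h_\theta(u)>0$.

**Assumption Id($\theta_*$).** If $f_\theta=f_{\theta_*}$ and $h_\theta=h_{\theta_*}$ a.s., then $\theta=\theta_*$.

**Assumption Var($\theta_*$).** The components of the Gaussian score $-2\xi_0\,\partial f_{\theta_*}/M_{\theta_*}+(1-\xi_0^2)\,\partial h_{\theta_*}/h_{\theta_*}$ are linearly independent random variables.

When the score has a covariance matrix, Var says that this matrix is invertible, which Diop and Kengne also use. It follows from their version of Var if $\xi_0$ takes at least three values.

An *envelope* is a function $A:(0,\infty)\to(0,1]$ that decreases to 0 while $\sqrt x\,A(x)$ is nondecreasing. We fix an envelope such that
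$$\sum_{k>x}\alpha_k\le C\,A(x),\qquad x>0. \tag{2.1}$$
This is no restriction on the model: one may take $A(x)$ proportional to $\sup_{0<y\le x}\sqrt{y/x}\sum_{k>y}\alpha_k$.

The model is *additive* if $f_\theta$ and $c_\theta$ are sums of functions of one coordinate each.

The procedure has one tuning sequence $b=b_n\ge3$, with
$$b_n\to\infty,\qquad b_n=O(\log n),\qquad b_n^2\,A\big(A(n)^{-1/2}\big)\to0. \tag{2.2}$$
Every sequence that diverges slowly enough satisfies (2.2). Put $m=\lfloor n/b\rfloor$, $T_n=\{m+1,\dots,n\}$ and $u^m=(u_1,\dots,u_m,0,\dots)$. Define
$$w(u)=e^{-|u|_\alpha},\qquad \phi_b(s)=b(1-e^{-s^2/b}),\qquad s_\theta(x,u)=\frac{x-f_\theta(u)}{M_\theta(u)},$$
$$g_b(\theta;x,u)=w(u)\big\{\phi_b(s_\theta(x,u))+\log h_\theta(u)\big\}.$$
For $T\subset T_n$, the estimator is
$$\widetilde\theta(T)\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{t\in T}\widetilde q_t(\theta),\qquad \widetilde q_t(\theta)=g_b(\theta;X_t,\mathbf U_t^m).$$
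Self-weighting is taken from Ling (2007), and the soft truncation is in the spirit of Catoni (2012). Every term uses exactly $m$ lags. Under H$_0$ the bias is therefore the same at all times, and it cancels when segments are compared.

## 3 Test statistic and asymptotic results

Define
$$\widetilde F(T)=\frac1{|T|}\sum_{t\in T}\partial^2\widetilde q_t(\widetilde\theta(T)),\qquad \widetilde G(T)=\frac{I_d}{n}+\frac1{|T|}\sum_{t\in T}\partial\widetilde q_t(\widetilde\theta(T))\,\partial\widetilde q_t(\widetilde\theta(T))'.$$
Split $T_n$ into three consecutive blocks whose lengths differ by at most one. Let $\widetilde\Sigma$ be the average of $\widetilde F\widetilde G^{-1}\widetilde F$ over these blocks. The counterpart of $\widehat Q_n$ is
$$\widetilde Q_n^{(1)}=\max_{T\subset T_n,\ |T|\ge m}\frac{|T|^2}{n}\big(\widetilde\theta(T)-\widetilde\theta(T_n)\big)'\,\widetilde\Sigma\,\big(\widetilde\theta(T)-\widetilde\theta(T_n)\big).$$

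For short or weak epidemics we scan residuals. With $s=s_\theta(x,u)$, $z\in\mathbb R^2$ and $\lambda\in\Theta$, let
$$Z_b(\theta,z,\lambda;x,u)=w(u)\Big(f_\lambda(u)\big\{\tfrac12\phi_b'(s)-z_1\big\},\ h_\lambda(u)\big\{\phi_b(s)-1-z_2\big\}\Big),$$
and let $\widetilde Z_t=Z_b(\theta,z,\lambda;X_t,\mathbf U_t^m)$. Put $\iota=0$ if the model is additive and $\iota=1$ otherwise, and set
$$\psi_n(l)=\sqrt{l\log(en/l)}+A(n)\big(n^{1/p}+\iota\,l\big).$$
With $\mathcal N_n=\{(\theta,z)\in\Theta\times\mathbb R^2:\|\theta-\widetilde\theta(T_n)\|+\|z\|\le1/\log b\}$, define
$$\widetilde Q_n^{(2)}=\inf_{(\theta,z)\in\mathcal N_n}\ \max_{T\subset T_n}\ \frac1{b^2\psi_n(|T|)}\int_\Theta\Big\|\sum_{t\in T}\widetilde Z_t-\frac{|T|}{|T_n|}\sum_{t\in T_n}\widetilde Z_t\Big\|\,d\lambda .$$
Integrating over instruments goes back to Bierens (1982). Minimizing a scan over null parameters is used, for instance, by Köhne and Mies (2025). The test statistic is
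$$\widetilde Q_n=\widetilde Q_n^{(1)}+\widetilde Q_n^{(2)}.$$

We collect the assumptions as follows.

**Assumption R($\mathcal K$).** The set $\mathcal K\subset\mathring\Theta\cap\Theta(r)$ is compact, and Id and Var hold at each of its points. Assumptions D, A$_0$, A$_1$, A$_2$ hold. If $\mathbb E\xi_0^4=\infty$, then A$_3$ holds as well.

**Theorem 3.1.** *Assume* H$_0$, R($\{\theta_0\}$) *and (2.2). Then $\widetilde Q_n^{(2)}\to0$ in probability, and*
$$\widetilde Q_n\xrightarrow{\ \mathcal D\ }\sup_{0\le\tau_1<\tau_2\le1}\|W_d(\tau_1)-W_d(\tau_2)\|^2,$$
*where $W_d$ is a Brownian bridge in $\mathbb R^d$.*

The critical values used by Diop and Kengne therefore apply unchanged. In the next theorem $\theta_1$ is fixed, while $\theta_2,t_1,t_2$ may depend on $n$.

**Theorem 3.2.** *Assume* H$_1$, R($\mathcal K$) *and (2.2), with $\theta_1,\theta_2\in\mathcal K$, $m\le t_1<t_2\le n$ and $\limsup\ell/n<1$. If*
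$$\ell\,\|\delta\|\ge b_n^3\,\psi_n(\ell), \tag{3.1}$$
*then $\widetilde Q_n\to\infty$ in probability.*

Neither term of (1.2) can be reduced, even if the parameters and the innovation law are known.

**Theorem 3.3.** *Let $r>2$ and let $A$ be an envelope. Let $1\le\ell_n\le n/3$ and $0<\delta_n\le1$ satisfy*
$$\ell_n\delta_n=o\Big(\sqrt{\ell_n\log(en/\ell_n)}+n^{1/r}A(n)\Big).$$
*There are an innovation law and a model*
$$f_\theta(x)=\theta+\sum_{k\ge1}\pi_kx_k,\qquad M_\theta\equiv1,\qquad\Theta=[-2,2],$$
*not depending on $n$ and satisfying* R($[0,1]$) *and (2.1), such that every sequence of tests $\varphi_n$ obeys*
$$\liminf_{n\to\infty}\Big\{\min_{n/3\le t_1\le2n/3}\mathbb E_{t_1}\varphi_n-\mathbb E_0\varphi_n\Big\}\le0 .$$
*Here $\mathbb E_0$ refers to $\theta_0=0$, and $\mathbb E_{t_1}$ to $\theta_1=0$, $\theta_2=\delta_n$, $t_2=t_1+\ell_n$.*

Since $b_n$ may diverge arbitrarily slowly, (1.2) is the minimax order over additive models in the general case. The extra term $\ell A(n)$ for other models is immaterial if $A(n)=O(n^{-1/2})$ or if $\|\delta\|/A(n)\to\infty$. In particular, for a fixed change, the critical duration over all models in the general case is
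$$\log n+n^{1/r}A(n).$$
This is a worst-case statement over the class defined by $r$ and $A$. We do not identify sharp constants. We also do not prove that the term $\iota\,\ell A(n)$, or the term $n^{2/r}A(n)$ of the ARCH case, is necessary.

The last result shows that Theorem 3.1 requires a new statistic.

**Proposition 3.4.** *Let $1<\gamma\le3/2$, $M_\theta\equiv1$, $\xi_0\sim\mathcal N(0,1)$ and $f_\theta(x)=\theta+a\sum_kk^{-\gamma}x_k$, where $a\sum_kk^{-\gamma}=1/2$. Assume* H$_0$ *with $\theta_0\ne0$ and $\Theta=[\theta_0-1,\theta_0+1]$. If $\gamma<3/2$, then $\widehat Q_n\to\infty$ in probability. If $\gamma=3/2$, then for every $x$, $\liminf_n\mathbb P(\widehat Q_n>x)$ tends to 1 as $\theta_0\to\infty$.*

## 4 Some examples

Assumption R is in force throughout this section. The statements are asymptotic, and no simulation study is attempted.

(i) *ARMA and GARCH processes.* The coefficients decay geometrically, so $A(x)=\min(1,x^{-1/2})$ is admissible. The same envelope covers any model with $\alpha_k=O(k^{-3/2})$. Then $\psi_n(l)\le3\sqrt{l\log(en/l)}$, and (3.1) holds as soon as
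$$\ell\|\delta\|^2\ge9b_n^6\log(en/\ell).$$
Apart from the slowly growing factor, this is the order for independent Gaussian data.

(ii) *Slowly decaying coefficients.* AR($\infty$) and TARCH($\infty$) models are additive and fall in the general case. Consider the class with $A(x)=\min(1,x^{-\kappa})$, $0<\kappa\le1/2$. The critical duration for a fixed change is $\log n$ if $\kappa\ge1/r$, and $n^{1/r-\kappa}$ if $\kappa<1/r$.

(iii) *ARCH($\infty$) processes.* These are additive and fall in the ARCH case. Theorem 3.1 covers hyperbolic weights $k^{-\gamma}$ for every $\gamma>1$.

## 5 Proofs of the main results

### 5.1 Preliminary results

Constants $C$ do not depend on $n$, and $n$ is taken large. Under H$_0$, put $\theta_1=\theta_2=\theta_0$ and $\mathcal K=\{\theta_0\}$. Let $\vartheta_t$ be the parameter in force at time $t$, and let
$$\mathcal F_t=\sigma(\xi_s,s\le t),\qquad c_t=c_{\vartheta_t}(\mathbf U_t),\qquad\zeta_t=c_t(1+|\eta_t|),\qquad R_t=\sum_{k>m}\alpha_k|U_{t-k}|.$$

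By A$_1$, the sums defining $\Theta(r)$ are continuous on $\mathring\Theta$. So there are $\sigma>\|\eta_0\|_p$ and $\rho\in(0,1)$ such that
$$\rho_k(\theta)=\mathrm{Lip}_k(f_\theta)+\sigma\,\mathrm{Lip}_k(c_\theta)\le C\alpha_k$$
has sum at most $\rho$ on $\mathcal K$. By induction, $\sup_t\|U_t\|_p\le C$. Since $A(x)\ge A(1)x^{-1/2}$ for $x\ge1$, (2.1) and (2.2) give
$$\|R_t\|_p\le CA(m)\le C\sqrt b\,A(n),\qquad A(n)=o(b^{-8}). \tag{5.1}$$

Let $y$ denote the value of $U_t$. A function of $(y,u)$ is called $K$-Lipschitz if it is so for the distance $|y-y'|+|u-u'|_\alpha$. It belongs to $\mathcal L(K)$ if it is also bounded by $K$. In both cases of Section 2, $g_b$ and $Z_b$ depend on $x$ only through $y$. We always take $\|z\|\le1$.

Let $\Pi(u)$ list $|u|_\alpha$ and the values at $u$ of $f$, $c$ and their first two $\theta$-derivatives, at the parameters under consideration. The map $\Pi$ is $C$-Lipschitz. Its values lie in a convex set $\mathcal C$ on which the entries $c$ are bounded away from 0 and all entries are at most $C(1+R)$ in modulus, $R\geq0$ being the first entry.

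Put $\phi_\infty(s)=s^2$ and
$$k_b(e)=(1+e^2)\min\{1,(1+e^2)/b\},\qquad\varepsilon_b=\mathbb Ek_b(\xi_0)\le Cb^{-\min(1,\,r/2-1)} .$$

**Lemma 5.1.**

(i) *Each of $g_b,\partial g_b,\partial^2g_b,Z_b,\partial_{(\theta,z)}Z_b$ has the form $\Lambda(y,\Pi(u))$, where $\Lambda$ and its first two derivatives are bounded by $Cb$ for admissible $y$ and $\Pi\in\mathcal C$. In particular, these functions lie in $\mathcal L(Cb)$. Under* A$_3$, *$\|\partial^3g_b\|\le Cb$.*

(ii) *Let $\Xi_b(\vartheta;u,e)$ be obtained by substituting $x=f_\vartheta(u)+M_\vartheta(u)e$ in one of $g_b,\partial g_b,\partial^2g_b,Z_b$. Then $\|\Xi_b-\Xi_\infty\|\le Ck_b(e)$. As functions of $u$, $\Xi_\infty$ and $\partial_\vartheta\Xi_\infty$ lie in $\mathcal L(C(1+e^2))$.*

(iii) *Put $\bar\Xi_b(\vartheta;u)=\mathbb E\,\Xi_b(\vartheta;u,\xi_0)$. For $\partial g_b$ and $Z_b$, we have $\|\partial_\vartheta(\bar\Xi_b-\bar\Xi_\infty)\|\le C\varepsilon_b$ and, if the segment $[\theta,\vartheta]$ lies in $\Theta$,*
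$$\bar\Xi_b(\vartheta;\cdot)\in\mathcal L\big(C(\varepsilon_b+\|\theta-\vartheta\|+\|z\|)\big).$$

**Proof.** (i) In the general case, let $s=(y-f)/c$. The derivatives of $\phi_b(s)$ and $\phi_b'(s)$ in $(y,f,c)$ are linear combinations of terms $c^{-i}s^j\phi_b^{(k)}(s)$ with $j\le k$. These are $O(b)$ by scaling. The ARCH case is the same, with the function $v\mapsto b(1-e^{-v/b})$ of $v=y/c\ge0$. All other factors grow polynomially in $R$ and are absorbed by $w=e^{-R}$.

(ii) After substitution, $s=P+Qe$, where
$$P=(f_\vartheta-f_\theta)/M_\theta,\qquad Q=M_\vartheta/M_\theta.$$
Thus $s$ and its derivatives in $\Pi$ are bounded by $1+|e|$ times a polynomial in $R$. Moreover,
$$|\phi_b^{(k)}(s)-\phi_\infty^{(k)}(s)|\le C|s|^{2-k}\min(1,s^2/b),\qquad k=0,1,2 .$$
In the chain rule, $\phi^{(k)}$ is multiplied by at most $k$ derivatives of $s$. The bounds follow.

(iii) For $\partial g_b$ and $Z_b$, one more differentiation still involves only $k\le2$. This gives the bound on $\partial_\vartheta$, and also $\bar\Xi_b-\bar\Xi_\infty\in\mathcal L(C\varepsilon_b)$. Further,
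$$\bar g_\infty=w\,(P^2+Q^2+\log h_\theta),\qquad\bar Z_\infty=w\,\big(f_\lambda(P-z_1),\ h_\lambda(P^2+Q^2-1-z_2)\big). \tag{5.2}$$
Both $\partial\bar g_\infty$ and $\bar Z_\infty$ vanish at $(\theta,z)=(\vartheta,0)$, and their derivatives in $(\theta,z)$ lie in $\mathcal L(C)$. ∎

For a function as in (i), the *truncation remainder* is
$$\nu(y,u)=\Lambda(y,\Pi(u^m))-\Lambda(y,\Pi(u)).$$
It lies in $\mathcal L(Cb)$, and $\nu_t=\nu(U_t,\mathbf U_t)$ satisfies $\|\nu_t\|\le CbR_t$.

In an additive model, $\Pi(u)-\Pi(u^m)=\Pi(u-u^m)-\Pi(0)$. Write $\nu$ as an integral of $\nabla\Lambda$ along a segment, and use the bounds on $\nabla\Lambda$ and $\nabla^2\Lambda$. Together with $\nu\in\mathcal L(Cb)$, this gives
$$\|\nu(y,u)-\nu(y',u')\|\le Cb\Big\{\sum_{k>m}\alpha_k|u_k-u'_k|+\min(1,|u-u^m|_\alpha)\big(|y-y'|+|u-u'|_\alpha\big)\Big\}. \tag{5.3}$$

We control dependence by the coupling of Wu (2005). Related martingale decompositions for contracting processes appear in Dedecker *et al.* (2019) and Doukhan and Fan (2024); see also Alquier and Doukhan (2026).

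Let $\beta(\theta)$ be the sum of all convolution powers, including the zeroth, of $(\rho_k(\theta))_k$. Put $\beta=\beta(\theta_0)$ under H$_0$, and $\beta=\beta(\theta_1)*\beta(\theta_2)*\beta(\theta_1)$ under H$_1$. With $\alpha_0=1$, let $\chi=\alpha*\beta$. Then $\sum_k\chi_k\le C$.

If $j$ lags add up to more than $x$, one of them exceeds $x/j$. Also $A(x/j)\le\sqrt jA(x)$. Hence, under H$_0$,
$$\sum_{k>x}\chi_k\le C\sum_{j\ge1}j^{3/2}\rho^jA(x)\le CA(x). \tag{5.4}$$

Let $U'$ be obtained by replacing $\xi_s$ with an independent copy, and put $e_t=\mathbb E(|U_t-U_t'|\mid\mathcal F_s)$. Then $e_t=0$ for $t<s$, $e_s\le\zeta_s$, and $e_t\le\sum_k\rho_k(\vartheta_t)e_{t-k}$ for $t>s$. Iterating, and grouping the steps by regime, gives $e_t\le\beta_{t-s}\zeta_s$. Therefore
$$\mathbb E\big(|U_t-U_t'|+|\mathbf U_t-\mathbf U_t'|_\alpha\ \big|\ \mathcal F_s\big)\le\chi_{t-s}\zeta_s . \tag{5.5}$$

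Let $\mathcal P_s=\mathbb E(\cdot\mid\mathcal F_s)-\mathbb E(\cdot\mid\mathcal F_{s-1})$, and let $\Phi_t=\Phi(U_t,\mathbf U_t)$ with $\Phi$ $K$-Lipschitz. Since $\mathcal P_s\Phi_t=\mathbb E(\Phi_t-\Phi_t'\mid\mathcal F_s)$,
$$\Phi_t-\mathbb E\Phi_t=\sum_{k\ge0}\mathcal P_{t-k}\Phi_t,\qquad|\mathcal P_s\Phi_{s+k}|\le K\chi_k\zeta_s . \tag{5.6}$$

Suppose next that $(D_s)_{s\in J}$ are martingale differences with $|D_s|\le\omega_s\zeta_s$, where $\omega_s$ is predictable. Then
$$\mathbb P\Big(\exists j:\ \Big|\sum_{s\le j}D_s\Big|>x,\ \sum_{s\le j}\omega_s^2\zeta_s^2\le y\Big)\le2e^{-x^2/(Cy)} . \tag{5.7}$$
To see this, follow Bercu and Touati (2008). The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
$$\exp\sum_{s\le j}\Big\{vD_s-\tfrac{v^2}2\big(D_s^2+\mathbb E(D_s^2\mid\mathcal F_{s-1})\big)\Big\}$$
is a supermartingale. Moreover, $\mathbb E(D_s^2\mid\mathcal F_{s-1})\le C\omega_s^2c_s^2\le C\omega_s^2\zeta_s^2$. The maximal inequality, optimized in $v$, gives (5.7).

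**Lemma 5.2.** *The following hold under* H$_0$ *and under* H$_1$.

(i) *If $\Phi$ is $K$-Lipschitz, then $\big\|\max_{T\subset J}|\sum_{t\in T}(\Phi_t-\mathbb E\Phi_t)|\big\|_2\le CK\sqrt{|J|}$.*

(ii) *Let $v$ range over a ball of radius at most 1 in $\mathbb R^{d+2}$. If $\Phi^v\in\mathcal L(K)$ and $\Phi^v-\Phi^{v'}\in\mathcal L(K\|v-v'\|)$, then $\mathbb E\sup_v|\sum_{t\in J}(\Phi_t^v-\mathbb E\Phi_t^v)|\le CK\sqrt{|J|}$.*

**Proof.** For (i), apply Doob's inequality for each $k$ in (5.6).

For (ii), fix $k$ with $\chi_k>0$. Put $S^v=(K\chi_k)^{-1}\sum_{s\in J-k}\mathcal P_s\Phi^v_{s+k}$ and $V=\sum_{s\in J-k}\zeta_s^2$. By (5.7), $S^v\mathbf 1_{V\le y}$ is sub-Gaussian with scale $C\sqrt y$, and its increments are sub-Gaussian with scale $C\sqrt y\,\|v-v'\|$. Dudley's chaining bound shows that its supremum has $L^8$ norm at most $C\sqrt y$.

Since $\mathbb EV\le C|J|$, the choice $y=x^{3/2}|J|$ gives $\mathbb P(\sup_v|S^v|>x\sqrt{|J|})\le Cx^{-3/2}$ for $x\ge1$. Integrate in $x$ and sum over $k$. ∎

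The next lemma produces the second term of (1.2). For $0\le a\le1$, put
$$\psi^a(l)=\sqrt{l\log(en/l)}+a\,n^{1/p}.$$

**Lemma 5.3.** *Assume* H$_0$. *Let $(D_s)$ be martingale differences and let $|J_0|\le n$. Then*
$$\mathbb E\max_{T\subset J_0}\frac{|\sum_{s\in T}D_s|}{\psi^a(|T|)}\le C$$
*in each of the following cases:*

(a) *$|D_s|\le1$ and $a=0$;*

(b) *$|D_s|\le\zeta_s$ and $a=1$;*

(c) *$|D_s|\le\omega_s\zeta_s$ and $a=A(m)$, where $\omega_s\in[0,1]$ is $\mathcal F_{s-2j_0}$-measurable, $j_0=\lfloor m/4\rfloor$, and $\|\omega_s\|_p\le CA(m)$.*

**Proof.** We first show that, for $|J|\le l$,
$$\mathbb P\Big(\max_{T\subset J}\Big|\sum_{s\in T}D_s\Big|>x\Big)\le2e^{-x^2/(Cl)}+Cl\,a^px^{-p}. \tag{5.8}$$
Case (a) is Azuma's inequality. In case (b), put $\omega_s=1$ and $j_0=\infty$.

*Step 1: $\|\omega_sc_{s-j}\|_p\le Ca$ for $0\le j\le j_0$.* This is clear in case (b). In case (c), let $U''$ be obtained by replacing all innovations up to time $s_0=s-2j_0$ with independent copies. The numbers $d_i=\|U_{s_0+i}-U''_{s_0+i}\|_p$ are bounded and satisfy $d_i\le\sum_k\rho_kd_{i-k}$ for $i\ge1$. By induction, $d_i\le C\sum_{k\ge i}\beta_k$. Then (5.4) gives $\|c_{s-j}-c''_{s-j}\|_p\le CA(m)$. As $c''_{s-j}$ is independent of $\omega_s$, the claim follows.

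*Step 2: a drift inequality.* The idea is that of Kiefer and Wolfowitz (1956) for queues. Let $q=p/2$ and $Y=\eta_0^2-\sigma^2$, so that $\mathbb EY<0$. By dominated convergence,
$$x^{1-q}\{\mathbb E(x+Y)_+^q-x^q\}\to q\,\mathbb EY\qquad(x\to\infty).$$
Hence $\mathbb E(x+Y)_+^q-x_+^q$ is bounded above on $\mathbb R$. By homogeneity,
$$\mathbb E(x+vY)_+^q\le x_+^q+Cv^q\qquad(x\in\mathbb R,\ v\ge0).$$
Apply this conditionally, one summand at a time. With Step 1, we find for $j\le j_0$ that
$$E_j=\Big(\sum_{s\in J}\omega_s^2c_{s-j}^2(\eta_{s-j}^2-\sigma^2)\Big)_+^{1/2}\quad\text{satisfies}\quad\|E_j\|_p\le Ca\,l^{1/p}.$$

*Step 3: the quadratic variation.* Put $N_j=(\sum_{s\in J}\omega_s^2U_{s-j}^2)^{1/2}$ and $V=\sum_{s\in J}\omega_s^2\zeta_s^2$. Minkowski's inequality gives
$$N_j\le C\sqrt l+\sum_{k\ge1}\rho_kN_{j+k}+E_j\quad(j\le j_0),\qquad\sqrt V\le C\sqrt l+C\sum_{k\ge1}\alpha_kN_k+E_0.$$
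Iterate the first inequality until the index exceeds $j_0$. When $j_0=\infty$, the remainder tends to 0, because $\rho<1$ and $\sup_j\|N_j\|_p<\infty$. We obtain
$$\sqrt V\le C\sqrt l+C\sum_{j\le j_0}\chi_jE_j+C\sum_{j>j_0}\chi_jN_j .$$
In case (b), this iteration bounds $\sqrt V$, and also each $N_j$, by $C\sqrt l$ plus a variable of $L^p$ norm at most $Cl^{1/p}$. In case (c), apply that bound to the $N_j$ with $j>j_0$, using $\omega_s\le1$, and then use (5.4). In both cases there is a constant $C_0$ such that
$$\mathbb E(V-C_0l)_+^{p/2}\le Cl\,a^p .$$

*Step 4: proof of (5.8).* Let $\tau$ be the first index in $J$ at which the running sum of $\omega_s^2\zeta_s^2$ exceeds $C_0l$. The partial sums strictly before $\tau$ are controlled by (5.7). The term at $\tau$ is at most $\max_J\omega_s\zeta_s$, whose $p$-th moment is at most $Cla^p$ by Step 1. The terms after $\tau$ form a martingale with quadratic variation at most $(V-C_0l)_+$. By the Burkholder–Davis–Gundy inequality, its maximum also has $p$-th moment at most $Cla^p$. This proves (5.8).

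*Step 5: summing over scales.* Put $l_j=2^{-j}n$ and $s_j=\psi^0(l_j)$. Then $1/2\le s_{j+1}^2/s_j^2\le0.85$. Let $j^*$ be the last index with $l_j\ge1$ and $s_j\ge an^{1/p}$.

Attach to each $T$ the largest $j\le j^*$ with $|T|\le l_j$. Either $|T|>l_{j+1}$, or $j=j^*$ and $s_{j+1}<an^{1/p}$. In both cases $\psi^a(|T|)\ge s_{j+1}\ge s_j/2$. Each interval attached to $j$ lies in one of $C2^j$ fixed intervals of length at most $4l_j$. By (5.8), for large $x$ the maximum in the lemma exceeds $x$ with probability at most
$$C\sum_{j\le j^*}\Big(2^je^{-x^2(j+1)/C}+na^px^{-p}s_j^{-p}\Big)\le Cx^{-p}.$$
Integration in $x$ completes the proof. ∎

**Lemma 5.4.** *Let $\theta_*\in\mathcal K$, and let $U^*$ be the stationary solution for $\theta_*$ driven by the same innovations. Let $\mathcal J_n$ be a family of intervals in $T_n$ on which, uniformly, $|T|\to\infty$ and $|T|^{-1}\sum_{t\in T}\|\vartheta_t-\theta_*\|\to0$. The following hold uniformly in $T\in\mathcal J_n$.*

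(i) *$|T|^{-1}\sum_{t\in T}\mathbb E|\mathbf U_t-\mathbf U_t^*|_\alpha\to0$.*

(ii) *Suppose $|T|\ge m$ on $\mathcal J_n$, and let $L(\theta)=\mathbb E\,g_\infty(\theta;X_0^*,\mathbf U_0^*)$. For $i=0,2$,*
$$\sup_{\theta\in\Theta}\Big\||T|^{-1}\sum_{t\in T}\partial^i\widetilde q_t(\theta)-\partial^iL(\theta)\Big\|=o_P(1).$$
*Moreover, $\widetilde\theta(T)\to\theta_*$ in probability, and $\partial^2L(\theta_*)$ is positive definite.*

**Proof.** (i) The numbers $d_t=\|U_t-U_t^*\|_2$ are bounded, and
$$d_t\le\sum_k\rho_k(\theta_*)d_{t-k}+C\|\vartheta_t-\theta_*\|. \tag{5.9}$$
Also $\sum_{t\in T}d_{t-k}\le\sum_{t\in T}d_t+C\min(k,|T|)$, and $\sum_k\alpha_k\min(k,|T|)=o(|T|)$. Summing (5.9) over $T$ gives $\sum_Td_t=o(|T|)$, and (i) follows.

(ii) Take an entry of $\pm\partial^i\widetilde q_t(\theta)$, and its supremum over $\theta$ in a fixed relatively open ball of $\Theta$. This is a function in $\mathcal L(Cb)$. By Lemma 5.2(i), its average over $T$ is within $O_P(b\sqrt n/m)=o_P(1)$ of its mean, uniformly in $T$.

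By Lemma 5.1, its mean at time $t$ is within
$$C\big(bA(m)+\varepsilon_b+\|\vartheta_t-\theta_*\|+\mathbb E|\mathbf U_t-\mathbf U_t^*|_\alpha\big)$$
of the mean of the same supremum for $\pm\partial^ig_\infty(\theta;X_0^*,\mathbf U_0^*)$. Dominated convergence, and a finite cover of $\Theta$ by small balls, give the uniform convergence.

By (5.2) with $\vartheta=\theta_*$,
$$L(\theta)-L(\theta_*)=\mathbb E\,w\,(P^2+Q^2-1-\log Q^2).$$
By Id, this is positive for $\theta\neq\theta_*$, which gives consistency. Finally,
$$\partial^2L(\theta_*)=\mathbb E\,w\,\big(2\,\partial f\,\partial f'/h+\partial h\,\partial h'/h^2\big)$$
is positive definite by Var. ∎

### 5.2 Proof of Theorem 3.1

*The centring parameter.* The function $\mathbb E\widetilde q_t(\theta)$ does not depend on $t$. Together with its gradient, it is uniformly within $C(bA(m)+\varepsilon_b)$ of $L$ and $\partial L$. So a minimizer $\theta_n^\circ$ tends to $\theta_0$ and is interior. Since $\partial^2L(\theta_0)$ is invertible,
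$$\|\theta_n^\circ-\theta_0\|\le C(bA(m)+\varepsilon_b)=o(1/\log b). \tag{5.10}$$

The stationary sequence $Y_t=\partial\widetilde q_t(\theta_n^\circ)$ is centred. Put
$$G_n=\mathbb EY_tY_t',\qquad F_n=\mathbb E\,\partial^2\widetilde q_t(\theta_n^\circ),\qquad S_T=\sum_{t\in T}Y_t.$$
Then $F_n\to\partial^2L(\theta_0)$ and $\|G_n\|\le Cb^2$. The variable $Y_0$ converges in $L^1$ to $w(\mathbf U_0)$ times the Gaussian score. By Var and Fatou's lemma, $\|G_n^{-1}\|\le C$. If $\mathbb E\xi_0^4<\infty$, then also $\|G_n\|\le C$, since $\|Y_t\|\le C(1+\xi_t^2+bR_t)$.

*An invariance principle.* Let $\nu_t$ be the truncation remainder of $Y_t$, and put $\mu_t=\mathbb E(Y_t-\nu_t\mid\mathcal F_{t-1})$. Since $\mathbb EY_t=0$,
$$Y_t=D_t+(\mu_t-\mathbb E\mu_t)+(\nu_t-\mathbb E\nu_t),$$
where the $D_t=Y_t-\nu_t-\mu_t$ are martingale differences.

By Lemma 5.1(iii), the function defining $\mu_t$ lies in $\mathcal L(o(1))$. Its centred partial sums are therefore uniformly $o_P(\sqrt n)$. For $\nu_t$, take $K=A(n)^{-1/2}$. By (5.1), (5.4) and (5.6),
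$$\sum_k\|\mathcal P_0\nu_k\|_2\le Cb\sum_k\min\{\chi_k,A(m)\}\le Cb\{KA(m)+A(K)\}\le Cb^{3/2}A(K)\to0 .$$
By Doob's inequality, the centred partial sums of $\nu_t$ are also uniformly $o_P(\sqrt n)$.

Since $\|Y_t-D_t\|_2\to0$, the covariance of $G_n^{-1/2}D_t$ tends to $I_d$. The function defining $D_tD_t'$ lies in $\mathcal L(Cb^2)$. By Lemma 5.2(i), the martingale
$$\tau\mapsto(nG_n)^{-1/2}\sum_{m<t\le m+\tau|T_n|}D_t$$
has quadratic variation tending to $\tau I_d$ in probability. Its jumps are at most $Cb/\sqrt n$. These two facts imply convergence to a standard Brownian motion (Ethier and Kurtz, 1986, Theorem 7.1.4).

Put $V_T=n^{-1/2}(S_T-|T|S_{T_n}/|T_n|)$. As $m/n\to0$, we conclude that
$$\max_{|T|\ge m}V_T'G_n^{-1}V_T\xrightarrow{\ \mathcal D\ }\sup_{\tau_1<\tau_2}\|W_d(\tau_1)-W_d(\tau_2)\|^2 . \tag{5.11}$$

*The first component.* By Lemma 5.4, with probability tending to one, for all $|T|\ge m$,
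$$\widetilde\theta(T)-\theta_n^\circ=-\bar F_T^{-1}S_T/|T| .$$
Here $\bar F_T$ is the empirical Hessian on $T$, averaged along $[\theta_n^\circ,\widetilde\theta(T)]$. The right side is uniformly $O_P(b^2/\sqrt n)$. We claim that
$$\max_{|T|\ge m}\big(\|\bar F_T-F_n\|+\|\widetilde F(T)-F_n\|+\|\widetilde G(T)-G_n\|\big)=o_P(\|G_n\|^{-1}). \tag{5.12}$$

The function $\partial g_b\,\partial g_b'$ lies in $\mathcal L(Cb^2)$ and is $Cb^2$-Lipschitz in $\theta$ near $\theta_0$. So the error in $\widetilde G$ is $O_P(b^4/\sqrt n)$, which suffices because $b=O(\log n)$. Under A$_3$, the same argument applies to the Hessians. Otherwise $\mathbb E\xi_0^4<\infty$, so $\|G_n\|$ is bounded and Lemma 5.4 suffices. This proves (5.12).

Since $\max_T\|S_T\|=O_P(\sqrt{n\|G_n\|})$, it follows uniformly that
$$\frac{|T|}{\sqrt n}\big(\widetilde\theta(T)-\widetilde\theta(T_n)\big)=-F_n^{-1}V_T+o_P(\|G_n\|^{-1/2}),\qquad\widetilde\Sigma=F_nG_n^{-1}F_n+o_P(\|G_n\|^{-1}).$$
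Hence $\widetilde Q_n^{(1)}$ differs from the left side of (5.11) by $o_P(1)$.

*The second component.* Let $z^\circ=(\frac12\mathbb E\phi_b'(\xi_0),\,\mathbb E\phi_b(\xi_0)-1)$, so that $\|z^\circ\|\le C\varepsilon_b$. By (5.10), $(\theta_0,z^\circ)\in\mathcal N_n$ with probability tending to one. Since $\psi_n(l)/l$ decreases, it suffices to show that, at this point and uniformly in $\lambda$,
$$\mathbb E\max_{T\subset T_n}\frac{\|\sum_{t\in T}(\widetilde Z_t-\mathbb E\widetilde Z_t)\|}{\psi_n(|T|)}\le Cb^{3/2}. \tag{5.13}$$

Let $\nu_t$ now be the truncation remainder of $\widetilde Z_t$. The variables $\widetilde Z_t-\nu_t$ are martingale differences bounded by $Cb$, and Lemma 5.3(a) applies to them. For $\nu_t$ we use
$$A(m)\,\psi^1\le\psi^{A(m)}\le C\sqrt b\,\psi_n .$$

Suppose $\iota=1$. Then
$$\Big\|\sum_T(\nu_t-\mathbb E\nu_t)\Big\|\le Cb\Big|\sum_T(R_t-\mathbb ER_t)\Big|+CbA(m)|T| .$$
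The last term is at most $Cb^{3/2}\psi_n(|T|)$. Also $|\mathcal P_sR_{s+k}|\le\chi_k\zeta_s\mathbf 1_{k>m}$. Apply Lemma 5.3(b) for each $k$ and use (5.4). This gives (5.13).

Suppose $\iota=0$, and decompose $\nu_t$ by (5.6). The lags $k>m/2$ are again handled by Lemma 5.3(b) and (5.4). For $k\le m/2$, changing $\xi_s$ leaves the coordinates of $\mathbf U_{s+k}$ beyond the $m$-th unchanged. So (5.3) and (5.5) give
$$\|\mathcal P_s\nu_{s+k}\|\le Cb\,\chi_k\,\omega_s\zeta_s,\qquad\omega_s=\min(1,R_{s+k}).$$
These weights satisfy the conditions of Lemma 5.3(c). Summing over $k$ gives (5.13).

Thus $\widetilde Q_n^{(2)}=O_P(b^{-1/2})$. ∎

### 5.3 Proof of Theorem 3.2

It is enough to argue along subsequences on which $\theta_2\to\bar\theta_2\in\mathcal K$, $\delta/\|\delta\|\to v$, and $\ell/n$ converges. By (3.1), $\ell\to\infty$. Since $\limsup\ell/n<1$, we can choose intervals $T',T''\subset T_n$ of a common length $l\ge\ell/C$, with $T'$ inside the epidemic and $T''$ outside it.

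**Case 1: $\ell\|\delta\|/n$ has a positive limit.** Then $l\ge n/C$ and $\bar\theta_2\ne\theta_1$. By Lemma 5.4, $\widetilde\theta(T')-\widetilde\theta(T'')\to\bar\theta_2-\theta_1$ in probability. So at least one of these two estimators stays at distance $1/C$ or more from $\widetilde\theta(T_n)$.

One of the three blocks defining $\widetilde\Sigma$ lies within a single regime. On it, $\widetilde F$ is close to a positive definite matrix and $\|\widetilde G\|\le Cb^2$. So, with probability tending to one, $\widetilde\Sigma\ge I_d/(Cb^2)$ and $\widetilde Q_n^{(1)}\ge n/(Cb^2)$.

**Case 2: $\ell\|\delta\|/n\to0$.** Lemma 5.4 gives $\widetilde\theta(T_n)\to\theta_1$. With probability tending to one, $\mathcal N_n$ therefore lies in a deterministic ball $\mathcal B_n$ with centre $(\theta_1,0)$ and radius $o(1)$. On this event, the triangle inequality gives
$$\widetilde Q_n^{(2)}\ge\frac1{2b^2\psi_n(l)}\inf_{\mathcal B_n}\int_\Theta\Big\|\sum_{T'}\widetilde Z_t-\sum_{T''}\widetilde Z_t\Big\|\,d\lambda .$$
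By Lemmas 5.1(i) and 5.2(ii), replacing the sums by their means changes the integral by $O_P(b\sqrt l)=o_P(l\|\delta\|)$, uniformly on $\mathcal B_n$.

We show below that, for each $\lambda$ and uniformly on $\mathcal B_n$,
$$\frac1{l\|\delta\|}\Big(\sum_{T'}\mathbb E\widetilde Z_t-\sum_{T''}\mathbb E\widetilde Z_t\Big)\to\Delta(\lambda), \tag{5.14}$$
where $\Delta$ is continuous and not identically zero on $\mathring\Theta$. Fatou's lemma and (3.1) then give $\widetilde Q_n^{(2)}\ge b/C$ with probability tending to one, which proves the theorem.

*Suppose $\bar\theta_2\ne\theta_1$.* Lemmas 5.1(ii) and 5.4(i), with (5.1) and (5.2), give (5.14) with
$$\|\bar\theta_2-\theta_1\|\,\Delta(\lambda)=\mathbb E\,w\,\big(f_\lambda P,\ h_\lambda(P^2+Q^2-1)\big).$$
Here $(\theta,\vartheta)=(\theta_1,\bar\theta_2)$, and the expectation refers to the stationary solution for $\bar\theta_2$. If $\Delta(\bar\theta_2)=\Delta(\theta_1)$, the first coordinate forces $P=0$ a.s. The second then forces $Q=1$ a.s. This contradicts Id.

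*Suppose $\bar\theta_2=\theta_1$.* Stars now refer to the stationary solution for $\theta_1$. By (5.9), $\sup_t\|U_t-U_t^*\|_2\le C\|\delta\|$. The mean $\mathbb E\widetilde Z_t^*$ does not depend on $t$, and
$$\begin{aligned}\mathbb E\widetilde Z_t-\mathbb E\widetilde Z_t^*={}&\mathbb E\big[\bar Z_b(\vartheta_t;\mathbf U_t)-\bar Z_b(\theta_1;\mathbf U_t)\big]\\&+\mathbb E\big[\bar Z_b(\theta_1;\mathbf U_t)-\bar Z_b(\theta_1;\mathbf U_t^*)\big]+\mathbb E(\nu_t-\nu_t^*).\end{aligned}$$

The second term is $o(\|\delta\|)$ by Lemma 5.1(iii).

The third term is also $o(\|\delta\|)$. If $\iota=1$, it is $O(b^{3/2}A(n))$, while $\|\delta\|\ge b^3A(n)$ by (3.1). If $\iota=0$, it is $O(bA(m)\|\delta\|)$ by (5.3) and the Cauchy–Schwarz inequality.

The first term vanishes on $T''$. On $T'$, write it as an integral of $\partial_\vartheta\bar Z_b$ along $[\theta_1,\theta_2]$. By Lemma 5.1, (5.2) and dominated convergence, it equals $\|\delta\|(\Delta(\lambda)+o(1))$, where
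$$\Delta(\lambda)=\mathbb E\,w\,\Big(f_\lambda\frac{v'\partial f_{\theta_1}}{M_{\theta_1}},\ h_\lambda\frac{v'\partial h_{\theta_1}}{h_{\theta_1}}\Big).$$
This proves (5.14). The derivative of $\Delta$ at $\theta_1$ in the direction $v$ is
$$\mathbb E\,w\,\big((v'\partial f_{\theta_1})^2/M_{\theta_1},\ (v'\partial h_{\theta_1})^2/h_{\theta_1}\big),$$
which is nonzero by Var. ∎

### 5.4 Proof of Theorem 3.3

It suffices to find, along a subsequence, mixtures over $t_1$ whose total variation distance from the null law tends to 0. One of the following two cases holds along a subsequence.

**Case 1: $\ell_n\delta_n^2=\epsilon_n\log(en/\ell_n)$ with $\epsilon_n\to0$.** The argument is classical. Take $\pi=0$ and Gaussian innovations. Mix uniformly over $k=\lfloor n/(3\ell_n)\rfloor$ disjoint epidemics with $t_1\in[n/3,2n/3]$. Since $n/\ell_n\le6k$, the $\chi^2$ divergence from the null law is
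$$\frac{e^{\ell_n\delta_n^2}-1}k\le\frac{(6ek)^{\epsilon_n}-1}k\le6e\,\epsilon_n\to0 .$$

**Case 2: $\ell_n\delta_n=o(n^{1/r}A(n))$.** We choose $n_1<n_2<\cdots$ from the subsequence, and abbreviate $\ell_{n_j},\delta_{n_j}$ to $\ell_j,\delta_j$. Put
$$\epsilon_j=2^{-j-2}A(n_j),\qquad y_j=\ell_j\delta_j/\epsilon_j,$$
$$B_j(x)=1+\frac{\epsilon_j}{\ell_j}\,x^{K_j}(1+x+\dots+x^{\ell_j-1}),\qquad K_j=n_j+\deg(B_1\cdots B_{j-1}).$$
Let $N_{j,t}$ be independent Poisson variables with mean $j/n_j\le1$. Then $\|N_{j,t}-j/n_j\|_r\le C(j/n_j)^{1/r}$. By the hypothesis of this case, $n_j$ can be chosen so large that
$$K_j\le2n_j,\qquad y_j\,\|N_{j,t}-j/n_j\|_r\le2^{-j-1}.$$

*The innovations.* Let
$$\xi_t=\xi_t^0+\sum_{j\ge1}y_j(N_{j,t}-j/n_j).$$
Here the $\xi_t^0$ are iid centred Gaussian variables, independent of the $N_{j,t}$, with variance chosen so that $\mathbb E\xi_t^2=1$. Then $\xi_t\in L^r$.

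*The model.* Put $B=\prod_jB_j$ and define $\pi$ by $1/B(x)=1-\sum_{k\ge1}\pi_kx^k$. The series $\bar B=\sum_j(B_j-1)$ has nonnegative coefficients with sum at most $1/4$. Since $\deg B_j\le3n_j$, its coefficients beyond lag $k$ sum to at most $A(k/3)\le\sqrt3A(k)$.

The coefficients of $1/B$ are dominated in modulus by those of $1/(1-\bar B)$. Hence $\sum_k|\pi_k|\le1/3$, and the argument for (5.4) gives (2.1) with $\alpha_k=|\pi_k|$. The other assumptions are immediate. With $\mathsf L$ the lag operator, the process is $X=B(\mathsf L)(\xi+\vartheta)$.

*A shock that imitates an epidemic.* Take $n=n_j$ and $t_1\in[n/3,2n/3]$. Put $s=t_1+1-K_j$ and $B_-=B_1\cdots B_{j-1}$. The epidemic adds to $X_t$ the coefficient of $x^t$ in
$$\delta_j\,x^{t_1+1}(1+\dots+x^{\ell_j-1})\,B(x).$$
For $t\le n$, we may replace $B$ by $B_-$, because $K_i\ge n$ for $i\ge j$.

Under the null, increasing $N_{j,s}$ by one adds to $X_t$ the coefficient of $x^t$ in $y_jx^sB(x)$. The factors $B_i$ with $i>j$ have no effect for $t\le n$, since $s+K_{j+1}>n$. What remains is
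$$y_jx^sB_-(x)+\delta_j\,x^{t_1+1}(1+\dots+x^{\ell_j-1})\,B_-(x).$$
The first summand contains only powers at most $t_1+1-n\le0$. So the shock and the epidemic produce exactly the same $X_1,\dots,X_n$.

*The mixture.* Let $t_1$ be uniform on its $k\ge n/3-1$ possible values. The mixture is then obtained from the null by adding one to a uniformly chosen member of $k$ iid Poisson variables with mean $j/n$. The likelihood ratio of this operation is their sum divided by $kj/n$. It has mean 1 and variance $n/(kj)=O(1/j)$. The sample is the same function of the underlying variables under both laws, so the total variation distance is $O(j^{-1/2})$. ∎

### 5.5 Proof of Proposition 3.4

In this model, the contrast of Diop and Kengne is $(Y_t-\theta)^2$, where
$$Y_t=\theta_0+\xi_t+e_t,\qquad e_t=a\sum_{k\ge t}k^{-\gamma}X_{t-k}.$$
We have $\|e_t\|_2\to0$. On a deterministic interval of growing length, their estimator is thus the mean of the $Y_t$ with probability tending to one. Their normalizing factor tends to 1 in probability.

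Keep only $k_1=\lfloor n/4\rfloor$ and $k_2=\lfloor n/2\rfloor$ in the maximum defining $\widehat Q_n$, which is given by their equations (3.4) and (3.5). This gives
$$\widehat Q_n\ge(1+o_P(1))\,C_n^2,\qquad C_n=\frac1{\sqrt n}\Big(\sum_{k_1<t\le k_2}Y_t-\frac{k_2-k_1}n\sum_{t=1}^nY_t\Big).$$

The contribution of $\xi$ to $C_n$ converges in law to $\mathcal N(0,3/16)$. The spectral density of $X$ is bounded, so $\|e_t-\mathbb Ee_t\|_2=O(t^{1/2-\gamma})$. The centred $e_t$ therefore contribute $o_P(1)$.

Finally, $\mathbb EX_t=2\theta_0$, so $\mathbb Ee_t\sim2a\theta_0t^{1-\gamma}/(\gamma-1)$. It follows that
$$\mathbb EC_n\sim-\frac{2a\theta_0\,(2^{\gamma-2}-1/2)^2}{(\gamma-1)(2-\gamma)}\,n^{3/2-\gamma}.$$
Both assertions follow. ∎
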